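# Typicality Graphs: A Logarithmic Lovász Theorem for Finite Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P$ be a joint distribution on two finite alphabets. The number of homomorphisms from a fixed bipartite graph $F$ into the typicality graph of $P$ grows exponentially with the block length, at a rate $h_F(P)$. We show that these rates determine, and are determined by, the entropy of the common part of $P$, two private entropies, and the mean multiplicity of each prime factor of $P$. In particular, two connected sources without twin letters have the same rates only if they differ by a relabeling. Two sources have proportional rates exactly when their typicality graphs, less edges of vanishing probability, embed in each other at nearly reciprocal ratios of block lengths. It is enough to test graphs $F$ of arbitrarily large girth, and $2q^2$ of them suffice when the alphabets have at most $q$ letters.

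## I. Introduction

Joint typicality turns a pair of correlated memoryless sources into a combinatorial object. Let $(X,Y)$ have distribution $P$ on finite alphabets. The typicality graph $G_n(P)$, studied by Nazari, Krithivasan, Pradhan, Anastasopoulos and Venkataramanan [1], joins a typical $x^n$ to a typical $y^n$ when the pair is jointly typical. To first order in the exponent, its size and degrees depend on $P$ only through $H(X)$, $H(Y)$ and $H(X,Y)$.

More generally, a fixed bipartite graph $F$ has $e^{nh_F(P)+o(n)}$ homomorphisms into $G_n(P)$, where $h_F(P)$ is a single-letter maximum entropy. When $F$ is a forest, $h_F(P)$ is again a function of the three entropies. This paper settles three questions about the full family of exponents.

- **Which features of $P$ can be recovered from them?** A source splits into a common part, two private parts, and a random product of indecomposable ("prime") sources. Our main result is that the exponents determine exactly the entropies of the first three and the mean number of copies of each prime.
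- **If two typicality graphs have the same exponents, are they alike as whole graphs?** They are. After deleting edges of vanishing probability, each embeds in the other with an arbitrarily small relative increase in block length.
- **How many graphs $F$ must be tested?** For alphabets of at most $q\ge2$ letters, the answer is between $q^2$ and $2q^2$. The graphs can have any prescribed minimum girth.

Graphs were proposed in [3] as an interface between correlated sources and multiuser channels, so it is natural to ask how much of a source survives in its graph. The containment problems of [1] concern subgraphs of exponential size. Yu, Anantharam and Chen [4] later found the maximal density of such subgraphs, and Liu, Yassaee and Verdú [5] sharpened the estimates for random ones. The exponents $h_F$ appear in Szegedy's theory of logarithmic graph limits [6], where they are proposed as invariants of joint distributions. We know of no earlier description of what they determine.

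The model for our result is Lovász's theorem [7] that exact homomorphism counts determine a finite graph. That theorem applies when $P$ is uniform on the edges of an edge-transitive graph $G$, since then $h_F(P)=\log\hom(F,G)$. In general only the growth rates of the counts are available. Related questions of equivalence were studied by Marton [8] for stationary codes, and by Matveev and Portegies [9], who used information-optimization problems to separate some sources with equal entropies.

The proof first shows that a linear identity among exponents persists when parts of $F$ are repeated a fractional number of times. Fractional repetition occurs in work on Sidorenko's conjecture [10]; here it is justified by o-minimality. Very small multiplicities then give access to traces of products of conditional covariance matrices. For a prime source these matrices act irreducibly, and linear independence of characters finishes the argument.

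Section II collects definitions and known facts. Section III introduces the exponents. Section IV answers the three questions.

## II. Preliminaries

Logarithms are natural. A *source* is a distribution $P$ on a finite set $\mathcal X\times\mathcal Y$ with positive marginals. Two sources are *isomorphic* if they differ by a relabeling of each alphabet. The *product* of two sources is the law of $((X_1,X_2),(Y_1,Y_2))$, where the pairs $(X_1,Y_1)$ and $(X_2,Y_2)$ are drawn independently from them.

**Definition 1.** The *common part* $K$ of a source [11] is the connected component of the support graph of $P$ that contains $(X,Y)$. The source is *connected* if $K$ is constant. Distinct letters $x,x'$ are *twins* if $P_{Y|X}(\cdot|x)=P_{Y|X}(\cdot|x')$, and similarly in $\mathcal Y$. A source without twins is *reduced*.

Let $\hat X,\hat Y$ be the minimal sufficient statistics obtained by merging twins. The ratio $P(x,y)/P(x)P(y)$ depends only on $\hat x,\hat y$, so
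$$P(x,y)=P(\hat x,\hat y)\,P(x|\hat x)\,P(y|\hat y).\tag{1}$$
Each of $\hat X,\hat Y$ determines $K$. Given $K=k$, the pair $(\hat X,\hat Y)$ is a connected reduced source $P_k$.

**Definition 2.** A *prime* is a connected reduced source that is not a point mass and is not isomorphic to a product of two sources other than point masses.

Factors of a connected reduced source are connected and reduced, so each $P_k$ is a product of primes. Fix such factorizations. Let $m_\pi(P)$ be the expected number of factors of $P_K$ isomorphic to $\pi$.

**Definition 3.** The *signature* of $P$ is the vector
$$\operatorname{sig}(P)=\big(\kappa,\alpha,\beta,(m_\pi)_\pi\big),\qquad \kappa=H(K),\quad \alpha=H(X|\hat X),\quad \beta=H(Y|\hat Y).$$

We do not assume that the factorizations are unique. This will follow from Propositions 1 and 2.

Typical sets are those of [2], with constants obeying the delta convention $\delta_n\to0$, $\sqrt n\,\delta_n\to\infty$. We use four standard facts.

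**Fact 1** [2]. Typical sets have probability tending to one. There are polynomially many types, and at most $e^{nH(\mu)}$ sequences have type $\mu$. A set whose $\mu^n$-probability tends to one has at least $e^{nH(\mu)-o(n)}$ elements.

Call a subset of $\mathbb R^d$ *definable* if it is described by a first-order formula in $+,\times,<,\exp$ and real constants. A function is definable if its graph is.

**Fact 2** [12], [13], [14]. Every definable set is a finite union of definable connected real-analytic submanifolds, called cells. In particular, an infinite definable subset of $\mathbb R$ contains an interval. The dimension of a definable set is the largest dimension of its cells. Definable maps do not increase it. If a definable map has fibers of dimension at most $a$ and image of dimension at most $b$, its domain has dimension at most $a+b$. A definable subset of $\mathbb R^d$ of dimension less than $d$ is nowhere dense.

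**Fact 3.** A real exponential sum $\sum_{j\le q}a_je^{b_jt}$ that has $q$ real zeros vanishes identically. Hence an exponential sum in several variables with at most $q$ terms vanishes identically if it vanishes whenever all variables lie in $\{0,\dots,q\}$.

**Fact 4** (Wedderburn). An algebra of real matrices closed under transposition is semisimple and has an identity element of its own. Given any set of isomorphism classes of its simple modules, some element of the algebra acts on every module as the projection onto the corresponding isotypic components.

## III. Counting in typicality graphs

**Definition 4** [1]. The *typicality graph* $G_n(P)$ has the typical sequences of $P_X$ and of $P_Y$ as its two sides. Its edges are the jointly typical pairs.

**Definition 5.** A *pattern* is a finite bipartite graph $F$ with a designated $X$-side and $Y$-side. It has $v_X(F)$ and $v_Y(F)$ vertices on these sides, and $c(F)$ components. A *$P$-labeling* of $F$ is a family of random variables $(Z_v)_{v\in V(F)}$ in which every vertex has law $P_X$ or $P_Y$, according to its side, and every edge has law $P$. Put
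$$h_F(P)=\max\{H(Z_{V(F)}) : Z\text{ is a }P\text{-labeling of }F\}.$$

**Remark.** Labelings exist: put $X$ on one whole side and $Y$ on the other. We call this the *folded* labeling. Homomorphisms always preserve sides, and forests have infinite girth.

Part 1 of the next proposition is essentially [6, Theorem 1].

**Proposition 1.** *For every source $P$ and pattern $F$:*

1. $\hom(F,G_n(P))=e^{nh_F(P)+o(n)}$.
2. *The exponent is linear in the signature:*
$$h_F(P)=\kappa\,c(F)+\alpha\,v_X(F)+\beta\,v_Y(F)+\sum_\pi m_\pi h_F(\pi).\tag{2}$$

*Proof.* A homomorphism is a tuple of sequences whose joint type satisfies the constraints of Definition 5 up to $o(1)$. Fact 1 and compactness give the upper bound in part 1. Conversely, $n$ independent copies of an optimal labeling form a homomorphism with probability tending to one, so Fact 1 gives the lower bound.

Both sides of (2) add over components, so let $F$ be connected. In any labeling, $H(Z|\hat Z)\le\alpha v_X+\beta v_Y$. Equality holds when the vertices are lifted independently given $\hat Z$, and by (1) this preserves the edge laws.

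All vertices carry the same value of $K$. Given $K=k$, the family $\hat Z$ is a $P_k$-labeling, and these labelings can be chosen freely. Thus the largest value of $H(\hat Z)$ is $\kappa+\mathbb E\,h_F(P_K)$. Finally, $h_F$ is additive over products of sources: subadditivity of entropy gives one inequality, and independent labelings give the other. ∎

## IV. Sources determined by sub-graph counts

We first show that the coefficients in (2) can be recovered from the left side. We then apply this to containment between typicality graphs and to finite lists of patterns.

### A. Independence of the exponents

**Proposition 2.** *Fix an integer $g$ and a finite set $\mathcal P$ of pairwise non-isomorphic primes. Suppose that real numbers $a_0,a_1,a_2,(c_\pi)$ satisfy*
$$a_0c(F)+a_1v_X(F)+a_2v_Y(F)+\sum_{\pi\in\mathcal P}c_\pi h_F(\pi)=0\tag{3}$$
*for every pattern of girth at least $g$. Then all of these numbers are zero.*

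*Proof.* We use six lemmas. The first concerns a path $Z_0,\dots,Z_L$ of even length, with both ends on the $X$-side. For a coupling $R$ of $\pi_X$ with itself, let
$$\Phi(R)=\max H(Z_1,\dots,Z_{L-1}\mid Z_0,Z_L).$$
The maximum is over $\pi$-labelings of the path whose ends have law $R$, and it is $-\infty$ if there are none. Put $R_0=\pi_X\times\pi_X$.

**Lemma 1.** *Let $\pi$ be prime. For every sufficiently large even $L$, the value $\Phi(R_0)$ is finite and there is a matrix $J$ on $\mathcal X\times\mathcal X$ with the following properties.*

1. *$J$ has $\pi_X$-mean zero in each variable, and its rows are distinct.*
2. *$\Phi(R)\le\Phi(R_0)+\mathbb E_RJ$ for all $R$. Near $R_0$, the two sides differ by $O(\|R-R_0\|^2)$.*

*Moreover, writing $C_{2L}$ for the cycle of length $2L$,*
$$h_{C_{2L}}(\pi)-2h_{\mathrm{Path}_L}(\pi)+2H(\pi_X)\to0\qquad(L\to\infty).\tag{4}$$

*Proof.* Let $\nu$ be the labeling that makes the path a Markov chain, and let $R_L$ be the law of its ends. Since $\pi$ is connected, this chain mixes exponentially fast.

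*Feasibility.* In this paragraph expectations are under $\nu$. Let $\mathcal E$ be the space of functions $\rho(Z_0,Z_L)$ with $\mathbb E[\rho|Z_0]=\mathbb E[\rho|Z_L]=0$. For $\rho\in\mathcal E$, put
$$\tilde\rho=\rho-\sum_{j=1}^{L}\mathbb E[\rho|Z_{j-1},Z_j]+\sum_{j=1}^{L-1}\mathbb E[\rho|Z_j].$$
Then $\tilde\rho$ has mean zero given any one edge. To see this, pair every other edge with its endpoint nearer to the given edge, and use the Markov property.

Each edge is at distance at least $L/2$ from one end. Given the edge, that end is independent of the other end, and its law is exponentially close to $\pi_X$. The $\pi_X$-mean of $\rho$ in either variable is at most $e^{-\Omega(L)}\|\rho\|_\infty$ in absolute value. It follows that
$$\|\tilde\rho-\rho\|_\infty\le e^{-\Omega(L)}\|\rho\|_\infty.$$
So $\rho\mapsto\mathbb E[\tilde\rho|Z_0,Z_L]$ maps $\mathcal E$ to itself and is within $o(1)$ of the identity.

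Invert this map at $R/R_L-1\in\mathcal E$. We obtain a function $f_R$, affine in $R$, with $\|f_R\|_\infty\le2\|R/R_L-1\|_\infty$. The signed measure $(1+f_R)\nu$ has edge marginals $\pi$ and end marginal $R$. At $R=R_0$ it is a labeling of density $1+o(1)$ with respect to $\nu$.

*The gradient.* Let $\mu$ attain $\Phi(R_0)$. Every labeling $\mu'$ satisfies $D(\mu'\|\nu)=H(\nu)-H(\mu')$, so $D(\mu\|\nu)\to0$. An entropy maximizer has the largest feasible support, which here is the support of $\nu$. Lagrange multipliers give
$$\mu(z_1,\dots,z_{L-1}|z_0,z_L)=\frac{\prod_j a_j(z_{j-1},z_j)}{M(z_0,z_L)},\qquad M=a_1a_2\cdots a_L,$$
where each matrix $a_j$ is positive exactly on the support of $\pi$, suitably oriented. Gibbs' inequality gives
$$\Phi(R)\le\mathbb E_R\log M-\sum_j\mathbb E_\pi\log a_j,$$
with equality at $R_0$. Let $J$ be the entrywise logarithm of $M$, centered in both variables. This proves the inequality in part 2. The labelings $\mu+(f_R-f_{R_0})\nu$ give a smooth lower bound for $\Phi$ near $R_0$. It touches the affine upper bound at $R_0$, so the gap is quadratic.

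*Distinct rows.* By uniqueness, $\mu$ is invariant under reversal of the path. Replace $a_j$ by the entrywise geometric mean of $a_j$ and $a_{L+1-j}^\top$. We may then assume that $M=AA^\top$, where $A=a_1\cdots a_{L/2}$. If rows $x\neq x'$ of $J$ agree, then those rows of $M$ are proportional, and hence so are those rows of $A$.

Condition $\mu$ on a value of $Z_L$. The result is a Markov chain, with transition matrices $T_j$. The product $T_1\cdots T_{L/2}$ equals $A$ up to positive diagonal factors on the left and right. Therefore
$$(\delta_x-\delta_{x'})T_1\cdots T_{L/2}=0.\tag{5}$$

Let $T$ apply $\pi_{Y|X}$ to measures on $\mathcal X$ and $\pi_{X|Y}$ to measures on $\mathcal Y$. Norm a signed measure by the $L^2$ norm of its density with respect to $\pi_X$ or $\pi_Y$. Pinsker's inequality and mixing give $\|T_j-T\|\le\eta$ on the relevant side for all $j\le L/2$, where $\eta\to0$ as $L\to\infty$.

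The operator $T$ is a self-adjoint contraction. Thus $\|vT^2\|\ge\sigma\|vT\|$, where $\sigma$ is the least absolute value of a nonzero eigenvalue. Since $\pi$ has no twins, $v=\delta_x-\delta_{x'}$ satisfies
$$\|vT\|\ge\gamma\|v\|>0\tag{6}$$
for some $\gamma\in(0,\sigma/2)$ independent of $L$. If $v$ satisfies (6), then $v'=vT_j$ satisfies
$$\|v'T\|\ge(\sigma-\eta/\gamma)\|vT\|,\qquad\|v'\|\le(1+\eta/\gamma)\|vT\|.$$
For small $\eta$, property (6) therefore passes from $v$ to $v'$. This contradicts (5).

*The cycle.* We have $h_{\mathrm{Path}_L}=H(\nu)$ and $h_{C_{2L}}=\max_R\{H(R)+2\Phi(R)\}$. Also
$$H(R)+\Phi(R)\le H(\nu)-D(R\|R_L),\qquad H(R)\ge2H(\pi_X)-D(R\|R_L)-o(1).$$
Hence $h_{C_{2L}}\le2H(\nu)-2H(\pi_X)+o(1)$. The choice $R=R_0$ attains this bound up to $o(1)$. ∎

Apply (3) to $C_{2L}$, to $\mathrm{Path}_L$ and to a single $X$-vertex, with coefficients $1,-2,2$. The vertex counts cancel, and (4) gives $a_0=0$.

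Now fix an even $L\ge g$ large enough for Lemma 1 to apply to every $\pi\in\mathcal P$, on both sides. Put $\phi(x)=J(x,\cdot)\in L^2(\pi_X)$, and define $\phi(y)$ in the same way. On each alphabet, $\phi$ is injective and has mean zero. Let $V^X,V^Y$ be the spans of the two families of vectors. Let $V_\pi=V^X\oplus V^Y$ be their orthogonal sum, with projections $\Pi_X,\Pi_Y$. For $z=(x,y)$, write $\phi(z)=\phi(x)+\phi(y)$.

A *scheme* is a pattern whose vertices are partitioned into bags $B_t$, indexed by the nodes of a rooted tree, together with a list of *links*. Let $A_t$ be the union of the bags of the proper ancestors of $t$. A link $\ell$ is a pair $(u_\ell,v_\ell)$ of vertices on the same side. Every edge and every link must lie within some $A_t\cup B_t$. For weights $w_t>0$ and real strengths $s_\ell$, define
$$\Psi_\pi(w,s)=\max\Big\{\sum_tw_tH(Z_{B_t}|Z_{A_t})+\sum_\ell s_\ell\,\mathbb E\langle\phi(Z_{u_\ell}),\phi(Z_{v_\ell})\rangle\Big\},$$
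the maximum being over $\pi$-labelings.

**Lemma 2.** *$\Psi_\pi$ is definable and real-analytic on its domain.*

*Proof.* Definability is immediate. The objective is a concave function of the laws $\mu_t$ of $Z_{A_t\cup B_t}$. Consistent laws can be glued along the tree, so the feasible families $(\mu_t)$ are the nonnegative solutions of a system of linear equations. Let $\mu^\circ$ be a feasible family with the largest support.

Suppose a maximizer $\mu$ has smaller support. Choose $t$ nearest the root with $\mu_t(z)=0<\mu_t^\circ(z)$ for some $z$. Then $z_{A_t}$ has positive probability under $\mu$. In the direction of $\mu^\circ$, the $t$th entropy has derivative $+\infty$. By concavity, no other term has derivative $-\infty$. This is a contradiction, so maximizers lie in the relative interior.

There, the second derivative in a direction $\dot\mu$ is
$$-\sum_tw_t\sum_z\mu_t(z)\left(\frac{\dot\mu_t(z)}{\mu_t(z)}-\frac{\dot\mu_{p(t)}(z_{A_t})}{\mu_{p(t)}(z_{A_t})}\right)^2,$$
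where $p(t)$ is the parent of $t$ and the second fraction is zero at the root. Working down from the root shows that this vanishes only for $\dot\mu=0$. The analytic implicit function theorem now applies. ∎

Given positive integers $N_t$ for the nonroot nodes, the *blow-up* of a scheme without links is the following pattern. There is one copy of the root. Every copy of $p(t)$ has $N_t$ children that are copies of $t$. Each of these carries its own copy of $B_t$, with edges inside the bag and to its ancestors as in the scheme.

**Lemma 3.** *If a scheme has no links and all its blow-ups have girth at least $g$, then $\sum_\pi c_\pi\Psi_\pi(w)$ is linear in $w$.*

*Proof.* Let $w_t(N)$ be the product of the $N$'s on the path from the root to $t$. It is the number of copies of $t$ in the blow-up $F_N$. We claim that
$$h_{F_N}(\pi)=\Psi_\pi(w(N)).$$
For "$\ge$", take an optimal labeling of the scheme. Generate all copies of each bag conditionally independently given their ancestors.

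For "$\le$", bound the entropy of a labeling of $F_N$ by the sum of the entropies of its bags given their ancestors. Choose a random copy of the scheme inside $F_N$ by selecting each child uniformly. This gives a labeling of the scheme. By concavity, its $t$th conditional entropy is at least the average over the $w_t(N)$ copies. This proves the claim.

By (3), the function
$$\sum_\pi c_\pi\Psi_\pi(w(N))+\sum_tw_t(N)\big(a_1v_X(B_t)+a_2v_Y(B_t)\big)$$
vanishes at positive integer $N$. It is definable and analytic for positive real $N$. Fix all coordinates but one at integers. In the remaining coordinate the zero set is infinite, so it contains an interval by Fact 2. By analyticity it is all of $(0,\infty)$. Repeating this for each coordinate shows that the function vanishes identically. Every positive $w$ is a multiple of some $w(N)$, and $\Psi_\pi$ is homogeneous, so the lemma follows. ∎

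**Lemma 4.** *Suppose the pattern of a scheme is a disjoint union of edges, each contained in a bag. Then $\sum_\pi c_\pi\Psi_\pi(w,s)$ is linear in $(w,s)$.*

*Proof.* First let all $s_\ell>0$. Consider a link $(u,v)$ of strength $s$, say on the $X$-side, lying in $A_t\cup B_t$. Replace it by a child of $t$ that holds one new $X$-vertex $z$, with weight $s/\varepsilon^2$. Give this node two children of weight $s/\varepsilon$. They hold the interiors of paths of length $L$ from $u$ to $z$ and from $v$ to $z$.

Do this for every link. In any blow-up of the new scheme, a cycle must traverse a whole path, so Lemma 3 applies.

Let $(U,V)=(Z_u,Z_v)$ have law $R$. The best contribution of the three new bags is $(s/\varepsilon^2)\,b_\varepsilon(R)$, where
$$b_\varepsilon(R)=\max_{Z\sim\pi_X}\big\{H(Z|U,V)+\varepsilon\Phi(P_{UZ})+\varepsilon\Phi(P_{VZ})\big\}.$$
Indeed, dependence on other ancestors can only lower these entropies.

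Put $a(u,v,z)=J(u,z)+J(v,z)$. Lemma 1 and Gibbs' inequality give
$$b_\varepsilon(R)\le H(\pi_X)+2\varepsilon\Phi(R_0)+\mathbb E_R\log\sum_z\pi_X(z)e^{\varepsilon a(U,V,z)}.$$
For a lower bound, use the kernel $\pi_X(z)(1+\varepsilon a(u,v,z))$. It gives $Z$ the right marginal because $J$ is centered. By part 2 of Lemma 1, the two bounds agree up to $O(\varepsilon^3)$. Uniformly in $R$, they give
$$b_\varepsilon(R)=H(\pi_X)+2\varepsilon\Phi(R_0)+\varepsilon^2\,\mathbb E\|\phi(X)\|^2+\varepsilon^2\,\mathbb E_R\langle\phi(U),\phi(V)\rangle+O(\varepsilon^3).$$

The first three terms do not depend on $R$. So the value of the new scheme is $\Psi_\pi(w,s)$, plus a linear function of $s$, plus $O(\varepsilon)$. By Lemma 3, $\sum_\pi c_\pi\Psi_\pi(w,s)$ is a pointwise limit of linear functions for positive $w,s$, and is therefore linear there. Lemma 2 extends this to all real $s$. ∎

Let $W=((X_i,Y_i))_{i\le N}$ be an i.i.d. sample from $\pi$. A *field* is an expression
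$$\theta(W)=\sum_i\big(s_i\phi(X_i)+s_i'\phi(Y_i)\big),$$
with real coefficients that are the same for all $\pi$. For a function $\lambda$ on the support of $\pi$ and a vector $\xi\in V_\pi$, put
$$\Lambda_\lambda(\xi)=\log\sum_z\pi(z)e^{\lambda(z)+\langle\xi,\phi(z)\rangle}.$$
Among functions with $\mathbb E_\pi\lambda=0$, the map $\lambda\mapsto\mathbb E\Lambda_\lambda(\theta(W))$ is coercive and has positive definite Hessian. Its minimizer $\lambda_\theta$ depends only on the law of $\theta(W)$. The first-order condition says that the kernel
$$\pi_\theta(z|W)\propto\pi(z)e^{\lambda_\theta(z)+\langle\theta(W),\phi(z)\rangle}\tag{7}$$
averages to $\pi$. Let $C_\theta(W)$ be the covariance matrix of $\phi(Z)$ under (7).

**Lemma 5.** *For $k\ge2$, fields $\theta_1,\dots,\theta_k$ and projections $\Pi_j\in\{\Pi_X,\Pi_Y\}$,*
$$\sum_\pi c_\pi\,\mathbb E\operatorname{tr}\big(C_{\theta_1}\Pi_1\cdots C_{\theta_k}\Pi_k\big)=0.$$

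*Proof.* Use a scheme with two bags. The root has weight $w$ and holds $N$ disjoint edges, labeled by $W$. Its child has weight one and holds $2k$ disjoint edges, labeled by $Z_j^+,Z_j^-$ for $j\in\mathbb Z/k$. Put $\Delta_j=\phi(Z_j^+)-\phi(Z_j^-)$. Choose the links so that their total is the expectation of
$$U_t=\sum_j\langle\theta_j(W),\phi(Z_j^+)+\phi(Z_j^-)\rangle+\sum_jt_j\langle\Delta_j,\Pi_j\Delta_{j+1}\rangle,\qquad t\in\mathbb R^k.$$

The root entropy is at most $NH(\pi)$, with equality only when its edges are independent. By compactness, as $w\to\infty$,
$$\Psi_\pi-wNH(\pi)\to\Xi_\pi(t):=\max\{H(Z|W)+\mathbb EU_t\},$$
where now $W$ is i.i.d. and each $Z_j^\pm$ has law $\pi$. By Lemma 4, $\sum_\pi c_\pi\Xi_\pi(t)$ is affine in $t$.

Lagrange duality gives $\Xi_\pi(t)=2kH(\pi)+\min_\lambda G(t,\lambda)$, where
$$G(t,\lambda)=\mathbb E_W\log\mathbb E_{Z\sim\pi^{2k}}\exp\Big(U_t+\sum_j\big(\lambda_j(Z_j^+)+\lambda_j(Z_j^-)\big)\Big),\qquad\mathbb E_\pi\lambda_j=0.$$
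One multiplier serves for both $Z_j^\pm$, because the dual is convex and exchanging all the pairs at once preserves $U_t$. At $t=0$ the minimizer is $\lambda^0=(\lambda_{\theta_j})_j$, and it is nondegenerate.

Exchanging only $Z_j^+$ and $Z_j^-$ changes the signs of $t_{j-1}$ and $t_j$. Hence, in each monomial of the expansion of $G$ in $t$, all $k$ exponents have the same parity. Let $\mathcal I$ be the ideal of power series generated by $t_1^2,\dots,t_k^2$ and $t_1\cdots t_k$. The entries of $\nabla_\lambda G(t,\lambda^0)$ lie in $\mathcal I$. The Hessian is invertible, so the same holds for $\lambda(t)-\lambda^0$, where $\lambda(t)$ is the minimizer. Consequently
$$G(t,\lambda(t))-G(t,\lambda^0)\in\mathcal I^2,$$
and this difference has no term in $t_1\cdots t_k$.

Let the $Z_j^\pm$ be conditionally independent with kernels (7). Then
$$G(t,\lambda^0)-G(0,\lambda^0)=\mathbb E\log\mathbb E\Big[\exp\sum_jt_j\langle\Delta_j,\Pi_j\Delta_{j+1}\rangle\Bigm|W\Big].$$
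The inner expectation lies in $1+\mathcal I$. So the coefficient of $t_1\cdots t_k$ in $\Xi_\pi$ is
$$\mathbb E\prod_j\langle\Delta_j,\Pi_j\Delta_{j+1}\rangle=2^k\,\mathbb E\operatorname{tr}\big(C_{\theta_1}\Pi_1\cdots C_{\theta_k}\Pi_k\big).$$
An affine function has no such term, which proves the lemma. ∎

Let $d$ bound the support sizes of the members of $\mathcal P$, and put $m=d^3$. For a finite set $\Sigma\subset(0,1]$, consider all fields
$$\theta=s\sum_{l=1}^m\big(\phi(X_{i_l})+\phi(Y_{j_l})\big),\qquad s\in\Sigma,\tag{8}$$
with $2m$ distinct indices. Introduce one generator for each such expression and each pair $p,p'\in\{X,Y\}$. Let it act on $V_\pi$ by $\Pi_pC_\theta(W)\Pi_{p'}$. Call the resulting module $V_{\pi,W}$.

**Lemma 6.** *The set $\Sigma$ can be chosen, independently of $N$, so that the following hold whenever $\pi\in\mathcal P$ and every letter of both alphabets occurs at least $2m+2$ times in $W$.*

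1. *$V_{\pi,W}$ is simple.*
2. *Its isomorphism class determines the joint type of $W$ up to relabeling.*

*Proof.* All fields (8) with a given $s$ have the same law, and hence the same multiplier $\lambda_s$. Write $\Lambda_s=\Lambda_{\lambda_s}$, so that $C_\theta(W)=\nabla^2\Lambda_s(\theta(W))$. As the indices vary, $\theta(W)$ runs through $s\mathcal G$, where $\mathcal G$ is the set of sums of $m$ vectors $\phi(x)$ and $m$ vectors $\phi(y)$.

The operators $\Pi_p\nabla^2\Lambda_s(\xi)\Pi_{p'}$, for $s\in(0,1]$ and $\xi\in s\mathcal G$, generate a finite-dimensional algebra. Finitely many values of $s$ already generate it. Choose $\Sigma$ to contain such values for every $\pi\in\mathcal P$, and to contain $1$.

*Part 1.* Let $V_1$ be a submodule. The generators are closed under transposition, so $V_2=V_1^\perp$ is also a submodule. Since $\phi$ has mean zero, the differences $\phi(x)-\phi(x')$ span $V^X$. Hence $\Pi_XC_\theta\Pi_X$ is positive definite on $V^X$, and $\Pi_X$ is a polynomial in it. Thus $V_1$ and $V_2$ each split into an $X$-part and a $Y$-part.

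For $v_i\in V_i$ and $s\in(0,1]$, the function
$$\xi\mapsto e^{2\Lambda_s(\xi)}\langle v_1,\nabla^2\Lambda_s(\xi)v_2\rangle$$
is an exponential sum with at most $d^2$ terms. It vanishes on $s\mathcal G$. For fixed letters $x_0,y_0$, the set $\mathcal G$ contains all points
$$m\phi(x_0)+m\phi(y_0)+\sum_xn_x\big(\phi(x)-\phi(x_0)\big)+\sum_yn_y\big(\phi(y)-\phi(y_0)\big)$$
with integers $0\le n_x,n_y\le d^2$. By Fact 3, the function vanishes on all of $V_\pi$.

Therefore $\Lambda_s$ is the sum of a function on $V_1$ and a function on $V_2$. The components $\phi_1(Z),\phi_2(Z)$ of $\phi(Z)$ in these spaces are then independent under $\pi_s\propto\pi e^{\lambda_s}$. Since (7) averages to $\pi$, we have $\pi_s/\pi=e^{O(s)}$. Letting $s\to0$ shows that $(\phi_1(X),\phi_1(Y))$ and $(\phi_2(X),\phi_2(Y))$ are independent under $\pi$.

Because $\phi$ is injective on each alphabet, this expresses $\pi$ as a product. One factor must be a point mass. The corresponding $\phi_i$ has mean zero and spans $V_i$, so $V_i=0$.

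*Part 2.* We claim that $X_i=X_{i'}$ exactly when replacing $i_1=i$ by $i_1=i'$ in (8) never changes the action of a generator, for any choice of the other indices outside $\{i,i'\}$. One direction is clear.

For the other, suppose that the action never changes but $\delta=\phi(X_{i'})-\phi(X_i)\ne0$. Choose the remaining $X$-indices among occurrences of these two letters. We find a vector $\xi$ such that $\nabla^2\Lambda_1(\xi+t\delta)$ is the same for $t=0,\dots,m$.

Put $f(t)=\Lambda_1(\xi+t\delta)$. At these points $f''$ equals a constant $b>0$. The function $e^{2f}(f''-b)$ is an exponential sum with at most $d^2$ terms, so $f''\equiv b$ by Fact 3. This is impossible, because $f'$ is bounded.

The same argument applies to the $Y_i$. So the module determines both partitions of $\{1,\dots,N\}$ by letters, and hence the joint type up to relabeling. ∎

We can now finish the proof of Proposition 2. Let $\mathcal A$ be the algebra spanned by the nonempty products of generators, acting on $\bigoplus_{\pi,W}V_{\pi,W}$. It is closed under transposition. Define
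$$\tau(a)=\sum_\pi c_\pi\,\mathbb E\operatorname{tr}(a|V_{\pi,W}).$$
A product of at least two generators has trace zero unless its projections match cyclically, and in that case Lemma 5 applies. Since $\mathcal A$ has an identity, such products span it. Thus $\tau=0$.

Call $W$ *good* for $\pi$ if its joint type is within $\varepsilon$ of $\pi$. Choose $\varepsilon$ so small that, for large $N$, good samples satisfy the hypothesis of Lemma 6, and good samples for different members of $\mathcal P$ have non-isomorphic joint types.

Fix $\pi_0\in\mathcal P$. By Fact 4, some $e\in\mathcal A$ projects onto the isotypic components of the simple modules $V_{\pi_0,W}$ with $W$ good. By Lemma 6, on a good sample for $\pi$, the element $e$ acts as the identity if $\pi=\pi_0$ and as zero otherwise. Its trace always lies between $0$ and $\dim V_\pi$. Samples are good with probability tending to one, so
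$$0=\tau(e)\to c_{\pi_0}\dim V_{\pi_0}\qquad(N\to\infty).$$
Hence every $c_\pi$ is zero. Applying (3) to single vertices gives $a_1=a_2=0$. ∎

### B. Typicality graphs with equal counts

**Definition 6.** A source $P$ *embeds in $Q$ at ratio $r$* if there are subgraphs $\Gamma_n\subset G_n(P)$, whose edge sets have $P^n$-probability tending to one, such that $\Gamma_n$ is isomorphic to a subgraph of $G_{\lfloor rn\rfloor}(Q)$.

**Proposition 3.** *Let $P,Q$ be sources, let $r>0$, and let $g$ be an integer. The following are equivalent.*

1. *$h_F(P)=r\,h_F(Q)$ for every pattern $F$.*
2. *The same holds for every pattern of girth at least $g$.*
3. *$\operatorname{sig}(P)=r\operatorname{sig}(Q)$.*
4. *$P$ embeds in $Q$ at every ratio above $r$, and $Q$ embeds in $P$ at every ratio above $1/r$.*

*If $P$ and $Q$ are connected and reduced and $r=1$, these conditions hold exactly when $P$ and $Q$ are isomorphic.*

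*Proof.* The first three conditions are equivalent by (2) and Proposition 2. The signature of a connected reduced source lists its prime factors, which gives the last assertion.

Suppose that $P$ embeds in $Q$ at ratio $r'$. With probability tending to one, $n$ independent copies of an optimal $P$-labeling of $F$ form a homomorphism into $\Gamma_n$. Fact 1 and Proposition 1 give $h_F(P)\le r'h_F(Q)$. Thus condition 4 implies condition 1.

Now assume condition 3. Let $r'>r$ and $n'=\lfloor r'n\rfloor$. By symmetry, it is enough to embed $P$ in $Q$ at ratio $r'$. Given the common sequence $k^n$, the reduced pair $(\hat X^n,\hat Y^n)$ is a list of independent prime letter pairs, which we call slots. Define random maps $f_X,f_Y$ as follows, with all random choices independent.

- For each $k^n$, draw a word $k'^{\,n'}$ i.i.d. from the common part of $Q$.
- For each prime $\pi$, draw an i.i.d. list of spare letter pairs. Copy the $\pi$-slots of the input, in order, into the $\pi$-slots of $k'^{\,n'}$. Discard any surplus, and fill any vacancies from the spare list. Each side does this with its own letters and obtains a reduced word for $Q$.
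- For each $x^n$, draw $f_X(x^n)$ from the conditional law under $Q^{n'}$ of the full word given this reduced word. Define $f_Y(y^n)$ in the same way.

Average over these choices. By (1), the pair $(f_X(X^n),f_Y(Y^n))$ has law $Q^{n'}$. It is therefore an edge of $G_{n'}(Q)$ with probability tending to one.

Call a typical $x^n$ *bad* in any of three cases:

- (a) One of its slots is discarded.
- (b) Its word $k'^{\,n'}$ is also assigned to a typical sequence with a different $k^n$.
- (c) Another typical sequence with the same $\hat x^n$ has the same image.

The map $f_X$ is injective on the remaining typical sequences, since the image determines first $k^n$, then $\hat x^n$, then $x^n$.

Each case is impossible when the relevant coordinates of the signatures vanish. Otherwise, (a) has vanishing probability by the law of large numbers, because $m_\pi(P)<r'm_\pi(Q)$ for each prime that occurs. By the union bound, (b) and (c) have probabilities at most
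$$e^{n\kappa(P)-n'\kappa(Q)+o(n)}+o(1)\quad\text{and}\quad e^{n\alpha(P)-n'\alpha(Q)+o(n)}+o(1).$$
Both tend to zero. The $Y$-side is treated in the same way.

Fix choices for which the total probability of all these failures tends to zero. Let $\Gamma_n$ consist of the edges of $G_n(P)$ that have no bad endpoint and are mapped to edges, together with their endpoints. ∎

**Remark.** The proposition compares typicality graphs with one another. It does not say that an arbitrary sequence of graphs with the exponents $h_F(P)$ must resemble $G_n(P)$.

### C. Finite lists of patterns

**Proposition 4.** *For every $q\ge2$ and every $g$, there are $2q^2$ patterns of girth at least $g$ with the following property. If $P,Q$ have alphabets of at most $q$ letters, $r>0$, and $h_F(P)=r\,h_F(Q)$ for these patterns, then $\operatorname{sig}(P)=r\operatorname{sig}(Q)$. No list of fewer than $q^2$ patterns has this property.*

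*Proof.* We first show that $h_F(P)$ is analytic as $P$ ranges over sources with a fixed support $S$. We may assume that $F$ is connected and has an edge.

Consider the laws on homomorphisms from $F$ to $S$ whose edge marginals all coincide. Let $\mu^\circ$ be one with the largest support, and let $R$ be its edge marginal. For small $\varepsilon$, mix $\mu^\circ$, with weight $\varepsilon$, with the folded labeling of $(P-\varepsilon R)/(1-\varepsilon)$. The result is a $P$-labeling. Hence, for every $P$, the entropy maximizer has the support of $\mu^\circ$. It is a nondegenerate critical point under linear constraints that depend affinely on $P$. This proves analyticity.

The triples $(P,Q,r)$ form finitely many strata according to their alphabets and supports. Each has dimension at most $2q^2-1$. On each stratum, the functions
$$u_F=h_F(P)-r\,h_F(Q),\qquad F\text{ of girth at least }g,$$
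are definable and analytic.

On any definable subset of a stratum, finitely many $u_F$ have the same common zeros as all of them. This follows by induction on dimension. Decompose the set into cells by Fact 2. On a cell, either every $u_F$ vanishes, or some $u_F$ has a zero set of smaller dimension, to which the induction hypothesis applies. So some finite list $F_1,\dots,F_k$ works on all strata.

To shorten the list we use a dimension count of the kind in [15]. The nonzero values of $(u_{F_1},\dots,u_{F_k})$ form a definable set of dimension at most $2q^2-1$. The $2q^2\times k$ matrices that annihilate one of these values therefore form a set of dimension at most
$$2q^2(k-1)+2q^2-1<2q^2k.$$
Choose a positive rational matrix outside this nowhere dense set, and scale it to have integer entries. Each row specifies a disjoint union of copies of $F_1,\dots,F_k$. Since $h_F$ adds over disjoint unions, Proposition 3 shows that these $2q^2$ patterns suffice.

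For the lower bound, consider positive $q\times q$ sources. Those with twins or with a nontrivial factorization form a relatively closed set of smaller dimension. Hence some open set consists of pairwise non-isomorphic primes. If $k$ patterns suffice, then $(P,r)\mapsto(r\,h_{F_i}(P))_{i\le k}$ is a continuous injection from an open subset of $\mathbb R^{q^2}$ into $\mathbb R^k$. Invariance of domain gives $k\ge q^2$. ∎

**Remark.** The proof does not bound the sizes of the $2q^2$ patterns. The lower bound shows that no finite list serves for all alphabets.
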